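\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definitions}[equation]{Definitions}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Boulette}[1]{\par\smallskip\noindent$\bullet$\ Proof of #1.}

\title[Optimal transport on Poisson space]
{Optimal transport on Poisson space and the critical Sobolev exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, infinite cost, cyclical monotonicity, dual attainment, Poisson process}
\subjclass[2020]{49Q22, 60G55, 46E35}

\begin{document}

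\begin{abstract}
We study the Monge-Kantorovich problem between laws of infinite configurations of points in $\R^d$. The cost is the least sum of $p$-th powers of displacements, $1<p<\infty$, and is infinite for almost every pair of configurations. For initial laws which are absolutely continuous with respect to the Poisson law, cyclical monotonicity always implies optimality if and only if $d\ge3$ and $p\ge 2d/(d-2)$. The same condition is necessary and sufficient for all optimal plans to have measurable Kantorovich potentials. In particular, both properties fail for the quadratic cost in every dimension. When the initial law is the Poisson law itself, cyclical monotonicity characterizes optimality for all $d$ and $p$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For a finite cost, a transport plan is optimal exactly when it is cyclically monotone, and exactly when it has measurable potentials. L\'eonard \cite{Leo11} raised the question of what remains of this theorem when the cost is infinite on a large set. He named two natural settings where this happens: the Wiener space and the configuration spaces. We answer the question for Poisson configurations in $\R^d$. The answer, stated in Theorem \ref{T-main}, is a sharp transition at the critical Sobolev exponent.

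\subsection*{The transport problem on the configuration space}

Fix $d\ge1$ and $1<p<\infty$. Let $\Upsilon$ be the Polish space of locally finite point measures on $\R^d$, with the vague topology, and let $\m$ be the Poisson law of unit intensity. Put
\[
\rho(x,y)=\inf\Big\{\Big(\sum_i|a_i-b_i|^p\Big)^{1/p};\ x=\sum_i\delta_{a_i},\ y=\sum_i\delta_{b_i}\Big\}\in[0,\infty].
\]
A pair of enumerations as above is called a \emph{matching}. Given a Borel cost $c:\Upsilon^2\to[0,\infty]$, our main example being $c=\rho^p$, the problem is
\begin{equation}\label{MK}
\textsl{minimize }\int c\,d\pi\quad\textsl{subject to}\quad\pi\in P(\mu,\nu),\tag{MK}
\end{equation}
where $P(\mu,\nu)$ is the set of plans, i.e.\ of probability measures with marginals $\mu$ and $\nu$. The plans of finite cost are called \emph{finite} and form the set $P(\mu,\nu,c)$. An \emph{optimal} plan is a finite minimizer. We write $f\oplus g(x,y)=f(x)+g(y)$.

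\begin{definitions}
A plan $\pi\in P(\mu,\nu)$
\begin{enumerate}
\item is \emph{$c$-cyclically monotone} if it is concentrated on a Borel set $\Gamma$ such that $\sum_{i=1}^nc(x_i,y_i)\le\sum_{i=1}^nc(x_{i+1},y_i)$ for all $n$ and all $(x_i,y_i)\in\Gamma$, with $x_{n+1}=x_1$;
\item is \emph{strongly $c$-cyclically monotone} if there are Borel $[-\infty,\infty)$-valued functions $f,g$ with $f\oplus g\le c$ everywhere and $f\oplus g=c$ $\pi$-almost everywhere;
\item satisfies \emph{L\'eonard's condition} if there are a $\mu$-measurable $f$ and a $\nu$-measurable $g$ with $f\oplus g=c$ $\pi$-almost everywhere and $f\oplus g\le c$ outside a set which is negligible for every finite plan.
\end{enumerate}
\end{definitions}

Property (2) implies (1) and (3). For finite plans, (3) implies optimality \cite[Theorem 1.13]{Leo11}. If $c$ is finite $\mu\otimes\nu$-almost everywhere, then (1), (2) and optimality are equivalent for finite plans, and the dual problem is attained \cite{ST09,BGMS09,BS11}. Property (1) is also sufficient when $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set \cite{BGMS09}. The criterion of Bianchini and Caravenna \cite{BC09} rests on a measurable linear ordering of the classes of a connectedness relation. In the other direction, Ambrosio and Pratelli \cite{AP03} found a cyclically monotone plan which is not optimal, and \cite{BLS12} contains problems without measurable dual maximizers. These examples use costs designed for the purpose on the orbits of an irrational rotation.

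The configuration space is not covered by these criteria: the relation $\{\rho<\infty\}$ is $\m\otimes\m$-negligible and ergodic. For $p=2$, its geometry was studied by R\"ockner and Schied \cite{RS99} and by Dello Schiavo and Suzuki \cite{DS22}, and Decreusefond \cite{Dec08} studied the existence and uniqueness of optimal maps. On the Wiener space, Feyel and \"Ust\"unel \cite{FU04} obtained potentials from the Gaussian Poincar\'e inequality.

We use the following two results, which hold on arbitrary Polish spaces.

\begin{theorem}[\cite{AP03}]\label{T-AP}
Let $c$ be lower semicontinuous and bounded below, and assume that a finite plan exists. Then an optimal plan exists, and every optimal plan is $c$-cyclically monotone.
\end{theorem}

\begin{theorem}[{\cite[Lemma 1.1, Proposition 3.2]{BS11}}]\label{T-BS}
Let $c$ be Borel and $[0,\infty]$-valued, and let $\pi$ be a finite plan.
\begin{enumerate}[(a)]
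\item If $f,g$ are Borel, $[-\infty,\infty)$-valued and $f\oplus g\le c$, then $\int f\oplus g\,d\pi$ does not depend on the finite plan $\pi$. It is the limit of $\int f_n\,d\mu+\int g_n\,d\nu$ for some bounded $f_n,g_n$ with $f_n\oplus g_n\le c$.
\item There is a Borel function $h\ge0$ with $\int h\,d\pi=\int c\,d\pi-\inf\eqref{MK}$ such that $\sum_{i=1}^n[c(x_{i+1},y_i)-(c-h)(x_i,y_i)]\ge0$ for all pairs $(x_i,y_i)$ at which $c$ and $h$ are finite, with $x_{n+1}=x_1$.
\end{enumerate}
\end{theorem}

\subsection*{The aim of this paper}

Our main result is the following.

\begin{theorem}\label{T-main}
Let $c=\rho^p$. The following statements are equivalent; in (ii)--(iv), $\mu$ ranges over the laws $\mu\ll\m$ and $\nu$ over all laws on $\Upsilon$.
\begin{enumerate}[(i)]
\item $d\ge3$ and $p\ge 2d/(d-2)$.
\item Every finite $c$-cyclically monotone plan is optimal.
\item Every optimal plan is strongly $c$-cyclically monotone.
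\item Every optimal plan satisfies L\'eonard's condition.
\end{enumerate}
\end{theorem}

We call $(d,p)$ \emph{subcritical} when (i) fails. Theorem \ref{T-main} follows at once from the next two theorems. The first one recovers the whole theory of finite costs, without any continuity assumption.

\begin{theorem}\label{T-pos}
Let $d\ge3$ and $p\ge2d/(d-2)$. Let $c:\Upsilon^2\to[0,\infty]$ be a Borel function which is infinite on $\{\rho=\infty\}$ and satisfies $c\le C(1+\rho)^r$ for some $C,r\ge1$. Assume that $\mu\ll\m$ and that $P(\mu,\nu,c)$ is nonempty.
\begin{enumerate}[(a)]
\item There are Borel $[-\infty,\infty)$-valued functions $f,g$ with $f\oplus g\le c$ everywhere and $\int f\oplus g\,d\pi=\inf\eqref{MK}$ for every finite plan $\pi$. In particular, there is no duality gap.
\item For a finite plan, optimality, $c$-cyclical monotonicity and strong $c$-cyclical monotonicity are equivalent.
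\end{enumerate}
\end{theorem}

\begin{theorem}\label{T-neg}
Let $(d,p)$ be subcritical and $c=\rho^p$.
\begin{enumerate}[(a)]
\item There are a Poisson law $\nu$ equivalent to $\m$ and an optimal plan in $P(\m,\nu)$ which does not satisfy L\'eonard's condition.
\item There are a law $\mu$, with density in $L^{1+\epsilon}(\m)$ for some $\epsilon>0$, and a $c$-cyclically monotone plan in $P(\mu,\mu)$ whose cost is finite and positive. This plan is not optimal.
\end{enumerate}
\end{theorem}

The quadratic cost is always subcritical. Although potentials may then fail to exist, optimal transport from the Poisson law can still be characterized.

\begin{theorem}\label{T-all}
Let $d\ge1$, $1<p<\infty$ and $c=\rho^p$. Assume that $d\mu/d\m$ lies between two positive constants, and let $\nu$ be arbitrary. Then a finite plan is optimal if and only if it is $c$-cyclically monotone.
\end{theorem}

The exponent comes from the following computation. A smooth displacement of $\ell^p$-norm one, spread over a ball of radius $L$, changes the intensity by about $L^{-1-d/p}$. This change has $L^2$-norm of order $L^{-\alpha}$, where
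\begin{equation}\label{eq-alpha}
\alpha=1+\frac dp-\frac d2 .
\end{equation}
The pair $(d,p)$ is subcritical exactly when $\alpha>0$. In that case large displacements can leave the Poisson law almost unchanged, and we use infinitely many of them to build a counterexample. When $\alpha\le0$, the Sobolev inequality gives a concentration estimate which is uniform in the volume, and potentials defined in bounded windows have a limit.

Section \ref{S-finite} proves this estimate. Section \ref{S-infinite} shows how to pass from moves of finitely many points to arbitrary moves. Theorems \ref{T-pos}, \ref{T-all} and \ref{T-neg} are proved in Sections \ref{S-pos}, \ref{S-all} and \ref{S-neg}.

\subsection*{Notation}
\begin{enumerate}[-]
\item $q=p/(p-1)$. The open ball of radius $n$ centered at $0$ is $B_n$, and $|B|$ is the volume of $B$.
\item \emph{Conull} refers to $\m$, and \emph{measurable} means universally measurable. The partial infima of Borel functions used below are lower semianalytic, hence measurable \cite[Chapter 7]{BeSh78}.
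\item We use freely the Mecke formula and the mapping, marking and superposition theorems \cite{LP17}. The Poisson law with intensity $\lambda>0$ has Hellinger affinity $\exp(-\frac12\int(\sqrt\lambda-1)^2)$ with $\m$. By Kakutani's theorem, it is equivalent to $\m$ when this integral is finite.
\end{enumerate}

\section{Finite moves and a Sobolev inequality}\label{S-finite}

Write $x\approx_ny$ if $x$ and $y$ agree outside $B_n$ and $x(B_n)=y(B_n)$. Write $x\approx y$ if $x\approx_n y$ for some $n$, hence for all large $n$. Let $x^{(n)}$ be the random configuration obtained by replacing the points of $x$ in $B_n$ with as many independent uniform points of $B_n$, and put $E_nF(x)=\E F(x^{(n)})$. Under $\m$, the $E_n$ are conditional expectations with respect to a decreasing sequence of $\sigma$-fields.

\begin{lemma}\label{L-basic}\
\begin{enumerate}[(a)]
\item $\rho$ is a lower semicontinuous extended distance, and the infimum which defines it is attained when it is finite.
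\item For $F\in L^1(\m)$, $E_nF\to\int F\,d\m$ almost everywhere. Hence every measurable $\approx$-invariant set is null or conull.
\item If $\rho(x,y)<\infty$ and $\epsilon>0$, then $\PP(\rho(x^{(n)},y)<\epsilon)>0$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\Boulette{(a)} View matchings as point measures on $\R^d\times\R^d$. Matchings of bounded cost are carried by a set $\{|a-b|\le C\}$, on which both projections are proper. If their marginals converge vaguely, a subsequence therefore converges to a matching of the limits, and the cost is lower semicontinuous along it. The triangle inequality follows by composing matchings.

\Boulette{(b)} By reverse martingale convergence and density, it is enough to identify the limit when $F$ is bounded and depends only on the points in some $B_j$. In that case use $x(B_n)/|B_n|\to1$ and the convergence of binomial laws to the Poisson law.

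\Boulette{(c)} Take a matching $(a_i,b_i)$ and a finite set $I$ with $\sum_{i\notin I}|a_i-b_i|^p<(\epsilon/2)^p$. Let $B_n$ contain $a_i$ and $b_i$ for $i\in I$. With positive probability, the new points are as close as we wish to the $b_i$, $i\in I$, and to the remaining $a_i\in B_n$.
\end{proof}

We say that $F$ has \emph{slope at most $L$ in $B_n$} if, on each $\approx_n$-class, $F$ is a Lipschitz function of the positions of the points in $B_n$, with local Lipschitz constant at most $L(x)$ at $x$ for the $\ell^p$-norm. By Rademacher's theorem, for almost all positions of these points,
\begin{equation}\label{eq-rad}
\sum_{a\in x\cap B_n}|\nabla_aF(x)|^q\le L(x)^q .
\end{equation}
If $Z$ is a Poisson process with bounded intensity $\lambda$, the Mecke formula then gives
\begin{equation}\label{eq-mecke}
\E\int_{B_n}|\nabla_aF(Z+\delta_a)|^q\lambda(a)\,da\le\E L(Z)^q .
\end{equation}

\begin{proposition}\label{P-sob}
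Let $d\ge3$, $p\ge2d/(d-2)$ and $s=2d/(d+2)$. There is $C=C(d)$ such that, if $F$ has slope at most $L$ in $B_n$, then
\[
E_n|F-E_nF|^s\le C\,E_nL^s\qquad\text{on }\mathcal N_n:=\{x;\ x(B_n)\ge|B_n|/2\}.
\]
\end{proposition}

\begin{proof}
Fix a class in $\mathcal N_n$ and put $B=B_n$. On this class, $F$ is a symmetric function of $k\ge|B|/2$ independent uniform points $a_1,\dots,a_k$ of $B$. Let $\sigma(a_1,\dots,a_{k-1})$ be the standard deviation of $F$ with respect to $a_k$. The Sobolev conjugate of $s$ is $2$. The Sobolev-Poincar\'e inequality on $B$, whose constant does not depend on the radius, gives
\[
|B|^{1/2}\sigma\le C\Big(\int_B|\nabla_{a_k}F|^s\,da_k\Big)^{1/s}.
\]
Since $q\le s$, \eqref{eq-rad} also holds with $s$ in place of $q$. By symmetry, we obtain
\[
\E\sigma^s\le C|B|^{1-s/2}k^{-1}\E L^s .
\]
Let $M_j=\E[F\mid a_1,\dots,a_j]$ and $\sigma_j=\E[\sigma\mid a_1,\dots,a_j]$. By symmetry and Minkowski's inequality, the conditional variance of $M_j$ given $a_1,\dots,a_{j-1}$ is at most $\sigma_{j-1}^2$. The sum $\langle M\rangle$ of these variances is thus at most $k\max_j\sigma_j^2$. As $1<s<2$, the inequality $\E|M_k-M_0|^s\le C\,\E\langle M\rangle^{s/2}$ of \cite{BG70} and Doob's inequality yield
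\[
\E|F-\E F|^s\le Ck^{s/2}\E\sigma^s\le C(|B|/k)^{1-s/2}\,\E L^s.\qedhere
\]
\end{proof}

\begin{corollary}\label{C-mom}
Let $d\ge3$ and $p\ge2d/(d-2)$. If $A\subset\Upsilon$ is compact and $\m(A)>0$, then $\rho(\cdot,A)$ has moments of all orders under $\m$.
\end{corollary}

\begin{proof}
Put $V=\rho(\cdot,A)$ and $F=(V\wedge R)^j$ with $j\ge1$. This function has slope at most $j(V\wedge R)^{j-1}$ in every ball. Almost every $x$ lies in $\mathcal N_n$ for all large $n$. Proposition \ref{P-sob}, Lemma \ref{L-basic}-b and Fatou's lemma give $\|F-\int F\,d\m\|_s\le Cj\|V^{j-1}\|_s$. Since $F$ vanishes on $A$, it follows that $\|F\|_s\le C(1+\m(A)^{-1/s})j\|V^{j-1}\|_s$. Let $R\to\infty$ and argue by induction on $j$.
\end{proof}

\section{From finite moves to arbitrary moves}\label{S-infinite}

In this section $d$ and $p$ are arbitrary. For $p=2$, the next result is a form of the Sobolev-to-Lipschitz property, conjectured in \cite{RS99} and proved in \cite{DS22} with the heat semigroup. We use instead a localized version of the thinning kernel of Mehler's formula on Poisson space \cite[Chapter 20]{LP17}, together with Hardy's inequality.

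\begin{proposition}\label{P-stl}
Let $G$ be bounded and measurable, with $|G(x)-G(y)|\le\rho(x,y)$ whenever $x\approx y$. Then this inequality holds for all $x,y$ in a conull set.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} Fix $0<\epsilon<1/2$ and $R\ge10$, and put
\[
\theta(a)=(1-\epsilon)\min\big\{1,(2-\log|a|/\log R)_+\big\}.
\]
For $x=\sum\delta_{a_i}$ let
\[
Y(x)=\sum_i\beta_i\,\delta_{a_i+\epsilon U_i}+Z ,\qquad G_{\epsilon,R}(x)=\E G(Y(x)).
\]
Here all variables are independent, $\beta_i$ is Bernoulli with parameter $\theta(a_i)$, $U_i$ is uniform on $B_1$, and $Z$ is Poisson with intensity $1-\E\theta(\cdot-\epsilon U_1)$. This intensity is at least $\epsilon$, and equals $1$ outside a bounded set.

If $x$ has law $\m$, so does $Y(x)$. Moreover $Y(x)\to x$ vaguely in probability as $\epsilon\to0$ and $R\to\infty$. Approximating $G$ in $L^1(\m)$ by bounded continuous functions, we see that $G_{\epsilon,R}\to G$ in $L^1(\m)$.

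\emph{Step 2: the effect of adding a point.} Fix $x$ and a finite set $I$ of indices. For $\tau\in[0,1-\epsilon]^I$, define $Y_\tau$ like $Y(x)$, with the sum restricted to $I$ and with Bernoulli parameters $\tau_i$. The law of $Y_\tau$ is absolutely continuous with respect to $\m$. Put
\[
u(a)=G(Y_\tau+\delta_a)-G(Y_\tau),\qquad W_\tau(a)=\E|u(a)|.
\]
We claim that, uniformly in $x$, $I$ and $\tau$,
\begin{equation}\label{eq-hardy}
\int_{R/2<|a|<2R^2}\frac{W_\tau(a)^q}{|a|^q}\,da\le C_\epsilon H_R,\qquad
H_R:=\begin{cases}1&\text{if }q\ne d,\\ \log R&\text{if }q=d.\end{cases}
\end{equation}
For $q\ge d$ this holds because $G$ is bounded.

Let $q<d$. Applying \eqref{eq-mecke} to $Z$, conditionally on the other points, we get $\E\int|\nabla u|^q\le1/\epsilon$. Hardy's inequality states that $\int|u-u_\infty|^q|a|^{-q}\,da\le C\int|\nabla u|^q$, where $u_\infty$ is the limit of the averages of $u$ over $B_n$. It remains to show that $u_\infty=0$ almost surely. If $F$ is bounded and depends only on the points in a bounded set, the Mecke formula gives
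\[
\limsup_n\int\frac1{|B_n|}\int_{B_n}|G(z+\delta_a)-G(z)|\,da\,\m(dz)\le2\|G-F\|_{L^1(\m)} .
\]
The right side can be made arbitrarily small. The averages therefore tend to $0$ in probability under $\m$, hence also under the law of $Y_\tau$. This proves \eqref{eq-hardy}.

\emph{Step 3: the Lipschitz constant.} Let $\rho(x,y)\le R/4$ and let $(a_i,b_i)$ be an optimal matching. Let $I$ be the finite set of those $i$ for which $\theta(a_i)+\theta(b_i)>0$. We pass from $Y(x)$ to $Y(y)$ by first changing the parameters from $\theta(a_i)$ to $\theta(b_i)$, and then moving the centers from $a_i$ to $b_i$. The second operation moves finitely many points, so it changes the expectation of $G$ by at most $\rho(x,y)$.

For the first one, $\Psi(\tau)=\E G(Y_\tau)$ is affine in each variable. Since $\PP(\beta_i=0)\ge\epsilon$,
\[
|\partial_i\Psi(\tau)|=\big|\E[u(a_i+\epsilon U_i)\mid\beta_i=0]\big|\le C_\epsilon\int_{|a-a_i|<\epsilon}W_\tau(a)\,da .
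\]
Furthermore $|\theta(a_i)-\theta(b_i)|\le2|a_i-b_i|/(|a_i|\log R)$, and the left side vanishes unless $3R/4\le|a_i|\le R^2+R/4$. Let $N_R(x)$ be the largest number of points of $x$ in a unit ball centered in $B_{2R^2}$. H\"older's inequality and \eqref{eq-hardy} give, for every $\tau$,
\[
\sum_{i\in I}|\theta(a_i)-\theta(b_i)|\,|\partial_i\Psi(\tau)|\le C_\epsilon\,\eta_R(x)\,\rho(x,y),\qquad
\eta_R:=\frac{(N_RH_R)^{1/q}}{\log R}.
\]
Consequently
\begin{equation}\label{eq-lip}
|G_{\epsilon,R}(x)-G_{\epsilon,R}(y)|\le(1+C_\epsilon\eta_R(x))\,\rho(x,y)\quad\text{if }\rho(x,y)\le R/4.
\end{equation}

\emph{Step 4: conclusion.} Poisson tails are superexponential, so a union bound gives $N_R/\log R\to0$ in probability. Since $q>1$, and $q\ge2$ when $q=d$, we get $\eta_R\to0$ in probability. Choose $\epsilon_k\to0$ and $R_k\to\infty$ such that $C_{\epsilon_k}\eta_{R_k}\to0$ and $G_{\epsilon_k,R_k}\to G$ almost everywhere, and pass to the limit in \eqref{eq-lip}.
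\end{proof}

\begin{corollary}\label{C-stl}
Let $\XX$ be a conull $\approx$-invariant set and let $G,V:\XX\to\R$ be measurable. Assume that $V\ge0$ is Lipschitz for $\rho$ and that, for some $r\ge1$,
\[
|G(x)-G(y)|\le C\big(V(x)+\rho(x,y)\big)^{r-1}\rho(x,y)\qquad\text{for }x\approx y\text{ in }\XX.
\]
Then there is a conull set $\XX_*\subset\XX$ with the following property. For all $x,y\in\XX_*$ with $\rho(x,y)<\infty$, there are $y_j\approx x$ such that $\rho(y_j,y)\to0$ and $G(y_j)\to G(y)$.
\end{corollary}

\begin{proof}
For each integer $k$, consider $((-k)\vee G\wedge k)\cdot(1\wedge(k-V)_+)$, extended by $0$ outside $\XX$. This function is bounded, and Lipschitz on pairs $x\approx y$. By Proposition \ref{P-stl}, all these functions are Lipschitz on a common conull set $\XX'\subset\XX$. The restriction of $G$ to $\XX'$ is then $\rho$-continuous. Let $\XX_*$ be the set of those $x\in\XX'$ for which $x^{(n)}\in\XX'$ almost surely, for every $n$. This set is conull, and Lemma \ref{L-basic}-c provides the $y_j$.
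\end{proof}

\section{Potentials at and above the critical exponent}\label{S-pos}

\subsection{Chains and their regularization}

In this subsection $d$ and $p$ are arbitrary, and $c\ge0$ is a Borel function with $\{c<\infty\}=\{\rho<\infty\}$. Let $\Gamma\subset\{\rho<\infty\}$ be a Borel set and $e:\Gamma\to\R$ a Borel function such that
\begin{equation}\label{eq-cycle}
\sum_{i=1}^n\big[c(x_{i+1},y_i)-e(x_i,y_i)\big]\ge0\qquad\text{for all }(x_i,y_i)\in\Gamma,\text{ with }x_{n+1}=x_1.
\end{equation}
Let $A_0$ be the first projection of $\Gamma$. Following Rockafellar and R\"uschendorf \cite{Rus96}, put for $x,x'\in A_0$
\[
K(x,x')=\inf\Big\{\sum_{i=1}^n\big[c(x_{i+1},y_i)-e(x_i,y_i)\big];\ n\ge1,\ (x_i,y_i)\in\Gamma,\ x_1=x,\ x_{n+1}=x'\Big\}.
\]
Then $K(x,x)\ge0$ and $K$ satisfies the triangle inequality. It is finite when $\rho(x,x')<\infty$ and equals $+\infty$ otherwise.

Suppose that, on a Borel set $A\subset A_0$,
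\begin{equation}\label{eq-growth}
K(\xi,\xi')\le w(\xi)+\lambda\rho(\xi,\xi')^r,\qquad\xi,\xi'\in A,
\end{equation}
where $w:A\to[0,\infty)$ is Borel, $\lambda>0$ and $r\ge1$. For $\xi\in A$ and $o,z\in\Upsilon$ define
\begin{gather*}
\kappa(\xi,z)=2w(\xi)+2^r\lambda\rho(\xi,z)^r,\qquad V(z)=\inf_{\xi\in A}\kappa(\xi,z)^{1/r},\\
\Phi(o,z)=\inf_{\xi,\xi'\in A}\big[\kappa(\xi,o)+K(\xi,\xi')+\kappa(\xi',z)\big].
\end{gather*}
The function $V$ is Lipschitz for $\rho$. The set $\XX=\{V<\infty\}$ is a union of classes of the relation $\{\rho<\infty\}$.

\begin{lemma}\label{L-reg}
Let $o,z,z'\in\XX$ be at finite distance from each other. Then
\begin{enumerate}[(a)]
\item $\Phi(o,z)$ is finite, $\Phi(z,z)\ge0$ and $\Phi(o,z')-\Phi(o,z)\le\Phi(z,z')$;
\item $|\Phi(o,z)-\Phi(o,z')|\le C\big(V(z)+\rho(z,z')\big)^{r-1}\rho(z,z')$, where $C=C(\lambda,r)$;
\item $\Phi(z,z')\le K(z,z')+2w(z)+2w(z')$ if $z,z'\in A$.
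\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq-growth}, for all $\xi',\zeta\in A$,
\begin{equation}\label{eq-half}
K(\xi',\zeta)\le\tfrac12\big[\kappa(\xi',z)+\kappa(\zeta,z)\big].
\end{equation}
\Boulette{(a)} Together with the triangle inequality for $K$, \eqref{eq-half} shows that the sum of a competitor for $\Phi(o,z)$ and a competitor for $\Phi(z,z')$ dominates a competitor for $\Phi(o,z')$. It also shows that each competitor for $\Phi(z,z)$ is at least $K(\xi,\xi')+K(\xi',\xi)\ge0$. As $\Phi(o,z)$ and $\Phi(z,o)$ are both less than $+\infty$, both are finite.

\Boulette{(b)} Let $(\xi,\xi')$ realize $\Phi(o,z)$ up to $\epsilon$. Comparing with $(\xi,\zeta)$ and using \eqref{eq-half}, we get
\[
\kappa(\xi',z)\le K(\xi',\zeta)+\kappa(\zeta,z)+\epsilon\le\tfrac12\kappa(\xi',z)+\tfrac32\kappa(\zeta,z)+\epsilon.
\]
Hence $\kappa(\xi',z)\le3V(z)^r+2\epsilon$. Since $\Phi(o,z')-\Phi(o,z)\le\kappa(\xi',z')-\kappa(\xi',z)+\epsilon$, letting $\epsilon\to0$ gives one half of (b). The other half follows by exchanging $z$ and $z'$, because $V$ is Lipschitz.

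\Boulette{(c)} Take $(\xi,\xi')=(z,z')$.
\end{proof}

Let $o_n(x)$ be obtained from $x$ by moving all its points in $B_n$ to the origin. Put
\[
F_n(x)=\Phi(o_n(x),x)\quad\text{for }x\in\XX,\qquad F_n=0\quad\text{outside }\XX.
\]
Since $o_n$ is constant on $\approx_n$-classes, Lemma \ref{L-reg} gives, for $x\approx_ny$ in $\XX$,
\begin{equation}\label{eq-Fn}
\left\{\begin{array}{l}
F_n(y)-F_n(x)\le\Phi(x,y),\\[2pt]
|F_n(y)-F_n(x)|\le C\big(V(x)+\rho(x,y)\big)^{r-1}\rho(x,y).
\end{array}\right.
\end{equation}
In particular, $F_n$ has slope at most $CV^{r-1}$ in $B_n$.

\subsection{Construction of the potentials}

\begin{proposition}\label{P-sand}
Let $d$, $p$ and $c$ be as in Theorem \ref{T-pos}, and let $\Gamma$ and $e$ satisfy \eqref{eq-cycle}. If $\pi\in P(\mu,\nu)$ is concentrated on $\Gamma$ and $\mu\ll\m$, there are Borel $[-\infty,\infty)$-valued functions $f,g$ with $f\oplus g\le c$ everywhere and $f\oplus g\ge e$ $\pi$-almost everywhere.
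\end{proposition}

\begin{proof}
Choose a compact subset of $\Gamma$, of positive $\pi$-measure, on which $\rho$ and $e$ are bounded. Its first projection $A$ is compact and $\m(A)>0$. Chains of length one and the growth of $c$ give \eqref{eq-growth} with a constant $w$. By Corollary \ref{C-mom}, $V$ has moments of all orders. In particular $\XX$ is conull.

By Proposition \ref{P-sob}, the functions
\[
G_n=\1_{\mathcal N_n}(F_n-E_nF_n)
\]
are bounded in $L^s(\m)$. By Mazur's lemma, there are finite convex combinations $H_j$ of $(G_n)_{n\ge j}$ which converge almost everywhere to a finite limit. Let $G=\limsup_jH_j$. Let $\XX_1$ be the set of those $x\in\XX$ which lie in $\mathcal N_n$ for all large $n$ and at which $G$ is finite.

If $x\in\XX_1$ and $y\approx x$, then $G_n(y)-G_n(x)=F_n(y)-F_n(x)$ for all large $n$. Thus $\XX_1$ is conull and $\approx$-invariant, and $G$ satisfies both inequalities \eqref{eq-Fn} for $x\approx y$ in $\XX_1$. Corollary \ref{C-stl} and the continuity of $\Phi(x,\cdot)$ extend the first one to all pairs at finite distance in a conull set $\XX_*$. By Lemma \ref{L-reg}-c,
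\[
K(\xi,\xi')\ge G(\xi')-G(\xi)-4w,\qquad\xi,\xi'\in A\cap\XX_* .
\]
Choose a Borel set $A'\subset A\cap\XX_*$ of positive measure on which $G$ is bounded. Then $K$ is bounded below on $A'\times A'$.

Put $f(x)=\inf_{\xi\in A'}K(\xi,x)$ for $x\in A_0$. If $x$ is at finite distance from some $\xi'\in A'$, then $f(x)$ is finite, because $K(\xi,x)\ge K(\xi,\xi')-K(x,\xi')$. The configurations at finite distance from $A'$ form a conull set by Lemma \ref{L-basic}-b. Hence there is a Borel set $X_0\subset A_0$ with $\mu(X_0)=1$ on which $f$ is finite and Borel. The definition of $K$ gives
\[
f(x')\le f(x)+c(x',y)-e(x,y)\qquad\text{for }x,x'\in X_0,\ (x,y)\in\Gamma.
\]
The function $g(y)=\inf_{x'\in X_0}[c(x',y)-f(x')]$ therefore satisfies
\[
e(x,y)-f(x)\le g(y)\le c(x,y)-f(x)\qquad\text{for }(x,y)\in\Gamma,\ x\in X_0.
\]
So $g$ is finite and Borel on a Borel set $Y_0$ with $\nu(Y_0)=1$. Redefine $f$ and $g$ to be $-\infty$ outside $X_0$ and $Y_0$.
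\end{proof}

\begin{proof}[Proof of Theorem \ref{T-pos}]
\Boulette{(a)} Take a finite plan $\pi$ and the function $h$ of Theorem \ref{T-BS}-b. Apply Proposition \ref{P-sand} with $\Gamma=\{c+h<\infty\}$ and $e=c-h$. We obtain $f\oplus g\le c$ with $\int f\oplus g\,d\pi\ge\inf\eqref{MK}$. By Theorem \ref{T-BS}-a, this integral is the same for all finite plans, so it is also at most $\inf\eqref{MK}$. The same theorem shows that it is a limit of dual values of bounded pairs.

\Boulette{(b)} By (a), an optimal plan is strongly $c$-cyclically monotone, hence $c$-cyclically monotone. A finite $c$-cyclically monotone plan is strongly $c$-cyclically monotone by Proposition \ref{P-sand} with $e=c$. It is then optimal by Theorem \ref{T-BS}-a.
\end{proof}

\section{A sufficient condition of optimality for all exponents}\label{S-all}

We prove Theorem \ref{T-all}. Necessity is Theorem \ref{T-AP}. For sufficiency, the functions $F_n$ can no longer be normalized so as to converge. We subtract from them an average over displacements of size $R$, and show that the resulting error vanishes as $R\to\infty$.

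\begin{proof}[Proof of Theorem \ref{T-all}]
\emph{Step 1: reduction.} Let $\pi$ be a finite plan concentrated on a $c$-cyclically monotone Borel set $\Gamma\subset\{\rho<\infty\}$, and let $\pi'$ be another finite plan. Take random configurations $X,X',Y$ such that $(X,Y)$ has law $\pi$ and $(X',Y)$ has law $\pi'$. Then $\rho(X,X')\in L^p$.

Define $K$ with $e=c$, and put $D(\xi)=\inf\{\rho(\xi,y);(\xi,y)\in\Gamma\}$. Since $\m\le C\mu$, we have $D\in L^p(\m)$, and $D$ is Borel on a conull Borel set $A\subset A_0$. Fix $\eta>0$. For a suitable $\lambda=\lambda(\eta)$,
\[
K(\xi,\xi')\le\big(D(\xi)+\rho(\xi,\xi')\big)^p-D(\xi)^p\le\eta D(\xi)^p+\lambda\rho(\xi,\xi')^p .
\]
This is \eqref{eq-growth} with $r=p$ and $w=\eta D^p$. Here $V^p\le2\eta D^p$ on $A$, so $V\in L^p(\m)$. By Lemma \ref{L-reg}-c,
\[
\Phi(X,X')\le c(X',Y)-c(X,Y)+2\eta D(X)^p+2\eta D(X')^p .
\]
As $\eta$ is arbitrary, it is enough to prove that
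\begin{equation}\label{eq-goal}
\E\,\Phi(X,X')\ge0 .
\end{equation}

\emph{Step 2: a random displacement which preserves $\m$.} Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B_2$ and supported in $B_3$. Let $S$ be uniform on a centered ball so small that $|S|\le1/2$ and $|S|\,\|\nabla\chi\|_\infty\le1/2$. For an integer $R\ge1$, let $T_S$ be the inverse of the diffeomorphism $a\mapsto a+R\chi(a/R)S$. The map $T_S$ is $2$-Lipschitz, it is the identity outside $B_{3R}$, and $T_Sa=a-RS$ on $B_R$. It sends Lebesgue measure to the measure with density $1+S\cdot\nabla\chi(\cdot/R)$, whose mean over $S$ is $1$.

Let $x^R$ be obtained by applying independent copies of $T_S$ to the points of $x$. Then $x^R\approx_{3R}x$, and $x^R$ has law $\m$ if $x$ does. Using the same copies for matched points, we can arrange that $\rho(x^R,y^R)\le2\rho(x,y)$. Hence
\[
V_R(x):=\big(\E V(x^R)^p\big)^{1/p}
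\]
is finite and Lipschitz on $\XX$. The family $(V_R^p)_R$ is uniformly integrable under $\m$, being the image of $V^p$ by Markov operators which preserve $\m$.

\emph{Step 3: approximate potentials.} For $n\ge3R$ put $\bar F_n(x)=\E F_n(x^R)$. By \eqref{eq-Fn},
\[
|F_n-\bar F_n|(x)\le C\big(V(x)^p+R^px(B_{3R})\big),\qquad x\in\XX,
\]
and the right side is integrable. By weak compactness in $L^1(\m)$ and Mazur's lemma, some finite convex combinations of the tails of $(F_n-\bar F_n)_n$ converge almost everywhere. Their upper limit $G^R$ is finite on $\XX$ and integrable. By \eqref{eq-Fn} and the coupling of Step 2,
\begin{equation}\label{eq-GR}
|G^R(y)-G^R(x)|\le C\big(V(x)+V_R(x)+\rho(x,y)\big)^{p-1}\rho(x,y)
\end{equation}
for $x\approx y$ in $\XX$, with $C$ independent of $R$. By Corollary \ref{C-stl}, \eqref{eq-GR} holds for all $R$ and all pairs at finite distance in one conull set. Define the error
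\[
\mathcal E_R(x,y)=\big(G^R(y)-G^R(x)-\Phi(x,y)\big)_+ .
\]

\emph{Step 4: the error for finite moves.} Let $j\le R$ and $n\ge 3R$, and let $x$ and $z$ have law $\m$. Pass from $x$ to $x^{(j)}$ by replacing one point at a time. Since $k\,\PP(x(B_j)=k)=|B_j|\,\PP(x(B_j)=k-1)$,
\[
\E|\bar F_n(x^{(j)})-\bar F_n(x)|\le\frac1{|B_j|}\int_{B_j}\!\int_{B_j}\E|\bar F_n(z+\delta_a)-\bar F_n(z+\delta_b)|\,da\,db .
\]
Put $u(a)=F_n(z^R+\delta_a)$. For $a,b\in B_j$, averaging over $S$ gives
\[
\big|\E_S[u(a-RS)-u(b-RS)]\big|\le C_jR^{-d}\int_{B_{2R}}|\nabla u|\le C_jR^{-d/q}\Big(\int_{B_n}|\nabla u|^q\Big)^{1/q}.
\]
As $z^R$ has law $\m$, \eqref{eq-mecke} gives $\E\int_{B_n}|\nabla u|^q\le C\int V^p\,d\m$. Therefore
\[
\E|\bar F_n(x^{(j)})-\bar F_n(x)|\le C_jR^{-d/q},
\]
uniformly in $n$. The first line of \eqref{eq-Fn} and Fatou's lemma now yield
\begin{equation}\label{eq-err}
\E\,\mathcal E_R(x,x^{(j)})\le C_jR^{-d/q}.
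\end{equation}

\emph{Step 5: conclusion.} Fix $0<\epsilon<1$ and $j$. Let $X''=X^{(j)}$, built with independent randomness. By Lemma \ref{L-basic}-c, the probability of the event
\[
\mathcal A_j=\big\{\PP(\rho(X'',X')<\epsilon\mid X,X')>0\big\}
\]
tends to $1$ as $j\to\infty$. Define a new probability by conditioning $(X,X')$ on $\mathcal A_j$ and then, given $(X,X')$, conditioning $X''$ on $\rho(X'',X')<\epsilon$. It is absolutely continuous with respect to $\PP$. By \eqref{eq-err}, $\mathcal E_R(X,X'')\to0$ in probability under it as $R\to\infty$. By \eqref{eq-GR} and Lemma \ref{L-reg}-b, it is also almost sure that
\[
\mathcal E_R(X,X')\le\mathcal E_R(X,X'')+C\big(V(X')+V_R(X')+1\big)^{p-1}\epsilon .
\]
Since $\mu\le C\m$, the variables $V_R(X')$ are bounded in $L^p$. Letting $R\to\infty$, then $j\to\infty$, then $\epsilon\to0$, we find that $\mathcal E_R(X,X')\to0$ in $\PP$-probability.

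By Lemma \ref{L-reg}, $\Phi(X,X')\ge-C(V(X)+\rho(X,X'))^p$. With \eqref{eq-GR}, this gives
\[
\mathcal E_R(X,X')\le C\big(V(X)+V_R(X)+\rho(X,X')\big)^p ,
\]
and the right side is uniformly integrable. Hence $\E\,\mathcal E_R(X,X')\to0$. Finally, $X$ and $X'$ have the same law and $G^R\in L^1(\mu)$, so
\[
0=\E[G^R(X')-G^R(X)]\le\E\,\Phi(X,X')+\E\,\mathcal E_R(X,X').
\]
This proves \eqref{eq-goal}.
\end{proof}

\section{Counterexamples below the critical exponent}\label{S-neg}

In this section $c=\rho^p$ and $(d,p)$ is subcritical, so that $\alpha>0$ in \eqref{eq-alpha}. Maps of $\R^d$ act on configurations point by point.

\subsection{An optimal plan without potentials}

\begin{proof}[Proof of Theorem \ref{T-neg}-a]
Put $\beta=(d+2)/(2(p-1))$. The condition $\alpha>0$ is equivalent to $\beta>d/p$, and it then gives $\beta+1>d/2$. Choose a smooth function $\varepsilon\ge0$ on $[0,\infty)$ which vanishes near $0$, equals $t^{-\beta}$ for large $t$, and satisfies $\varepsilon'>-1$. Let
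\[
\tau(t)=t+\varepsilon(t),\qquad Ta=\tau(|a|)\,a/|a| .
\]
Let $x$ have law $\m$, let $\pi$ be the law of $(x,Tx)$, and let $\nu$ be the law of $Tx$. The Jacobian of $T$ is $J=1+O(|a|^{-\beta-1})$. Thus $\int(\sqrt J-1)^2<\infty$, and $\nu$ is a Poisson law equivalent to $\m$. The cost of $\pi$ is at most $\int|a-Ta|^p\,da$, which is finite since $\beta p>d$.

\emph{The plan is optimal.} For $t,t'\ge0$,
\[
(t'-t)_+^p=p(p-1)\iint_{t\le u<v<t'}(v-u)^{p-2}\,du\,dv .
\]
Define
\[
\psi_R(a,b)=p(p-1)\iint_{0\le u\le R,\ u<v<\tau(u)}(v-u)^{p-2}\big[\1_{|a|\le u}-\1_{|b|\le v}\big]\,du\,dv .
\]
This is the sum of a function of $a$ and a function of $b$, both bounded with bounded support. The bracket is at most $\1_{|a|\le u,\,v<|b|}$, so $\psi_R(a,b)\le|a-b|^p$. For $b=Ta$ the bracket equals this indicator, because $\tau$ is increasing, and $\psi_R(a,Ta)$ increases to $|a-Ta|^p$ as $R\to\infty$. Summing $\psi_R$ over a matching, we see that every plan in $P(\m,\nu)$ costs at least $\int\psi_R(a,Ta)\,da$. Hence $\pi$ is optimal, and almost surely
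\[
c(x,Tx)=\sum_{a\in x}|a-Ta|^p .
\]

\emph{L\'eonard's condition fails.} Suppose that it holds with $f$ and $g$. Then $f$ is finite almost everywhere. Put
\[
\varphi(a)=p\int_{|a|}^\infty\varepsilon(t)^{p-1}\,dt.
\]
This function is bounded and $C^1$, and it equals $(2p/d)|a|^{-d/2}$ for large $|a|$. Moreover, $\nabla\varphi(a)$ is the gradient of $|\cdot-Ta|^p$ at $a$.

The law of $(x^{(n)},Tx)$ is a finite plan in $P(\m,\nu)$. Let $\mathbf a=(a_i)$ and $\mathbf a'=(a_i')$ be the points of $x$ and $x^{(n)}$ in $B_n$. On almost every $\approx_n$-class, and for almost all $(\mathbf a,\mathbf a')$,
\begin{align*}
f(x^{(n)})-f(x)&\le\sum_i\big(|a_i'-Ta_i|^p-|a_i-Ta_i|^p\big)\\
&=\sum_i\big(\varphi(a_i')-\varphi(a_i)\big)+o(|\mathbf a'-\mathbf a|),
\end{align*}
where the remainder is uniform on the class. Exchanging $\mathbf a$ and $\mathbf a'$ and mollifying, we find that $f-\sum_i\varphi(a_i)$ is almost everywhere constant on the class. Therefore, with $\gamma_n(t)=|B_n|^{-1}\int_{B_n}e^{it\varphi}$,
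\[
\big|\E e^{itf(x)}\big|\le\E|\gamma_n(t)|^{x(B_n)}=\exp\big(-|B_n|(1-|\gamma_n(t)|)\big).
\]
Let $0<|t|\le1/(2\|\varphi\|_\infty)$. Since $1-|\gamma_n|\ge(1-|\gamma_n|^2)/2$ and $1-\cos u\ge u^2/3$ for $|u|\le1$,
\[
|B_n|(1-|\gamma_n(t)|)\ge\frac{t^2}3\Big[\int_{B_n}\varphi^2-\frac1{|B_n|}\Big(\int_{B_n}\varphi\Big)^2\Big].
\]
The first term in the bracket grows like $\log n$ and the second one is bounded. So the characteristic function of $f(x)$ vanishes at all small $t\ne0$, which is impossible.
\end{proof}

\subsection{A cyclically monotone plan which is not optimal}

As in \cite{AP03}, we look for a stationary motion along which a locally defined potential increases forever. Here the cost is prescribed, so the motion has to be found inside $\Upsilon$. It will be a binary counter whose digits are stored in distant balls. The next lemma provides one digit. We write $\m_D$ for the Poisson law of unit intensity in $D$.

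\begin{lemma}\label{L-digit}
There is $C_0=C_0(d,p)$ with the following property. For all integers $\ell\ge10$ and $R\ge10\ell$, there are a ball $D$, a statistic $Z(x)=\sum_{a\in x}v(a)$ with $v\in C_c^\infty(D)$, a diffeomorphism $S$ equal to the identity outside $D$, and a Borel set $A$ of configurations in $D$ with $\m_D(A)>0$, such that:
\begin{enumerate}[(a)]
\item if $x(D),y(D)\le2|D|$, then $\rho(x,Sx)\le C_0$ and $|Z(x)-Z(y)|\le C_0\rho(x,y)$;
\item if $x\in A$, then $x(D)\le2|D|$, $Z(x)\in[\ell,R-\ell]$ modulo $2R$, and $|Z(S^nx)-Z(x)-n|\le1$ for $0\le n\le R$;
\item for $0\le n\le R$, the image of $\m_D(\cdot\mid A)$ by $S^n$ is at most $2(1+9\ell/R)\1_{S^nA}\,\m_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u\in C_c^\infty(B_1)$ with $\int|\nabla u|^2=1$, and let $\phi_t$ be the flow of $\nabla u$. For large $L$ put
\[
D=B_L,\qquad v(a)=L^{1-d/q}u(a/L),\qquad S_ta=L\,\phi_{tL^{-1-d/p}}(a/L),\qquad S=S_1 .
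\]
We have $|Sa-a|\le CL^{-d/p}$ and $|\nabla v|\le CL^{-d/q}$. Under the assumption of (a), at most $4|D|$ pairs of a matching meet $D$. So (a) follows from H\"older's inequality.

Now let $L\to\infty$, with $t$ in a bounded set and $x$ of law $\m_D$. By the law of large numbers,
\[
\frac d{dt}Z(S_tx)=L^{-d}\sum_{a\in x}|\nabla u|^2(S_ta/L)\longrightarrow1
\]
in probability, uniformly in $t$. The Jacobian of $S_t$ is $1+O(L^{-1-d/p})$ on $D$. Hence the intensity $\lambda$ of $S_tx$ satisfies $\int_D(\sqrt\lambda-1)^2=O(L^{-2\alpha})$. Since $\alpha>0$, the density $h_t$ of the law of $S_tx$ tends to $1$ in $L^1(\m_D)$. These two facts show that every limit law of $Z(x)$ modulo $2R$ is invariant under all rotations, hence uniform.

Let $A$ be the set of those $x$ which have the properties listed in (b) and satisfy $h_n(S^nx)\le1+\ell/R$ for $0\le n\le R$. Then $\m_D(A)\to1/2-\ell/R$. Choose $L$ so large that $\m_D(A)\ge1/2-2\ell/R$. Statement (c) follows, since $(1+t)/(1-4t)\le1+9t$ for $0\le t\le1/10$.
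\end{proof}

\begin{proof}[Proof of Theorem \ref{T-neg}-b]
Fix $1/p<\gamma<\gamma'<1$ and put, for $k\ge0$,
\[
\ell_k=10\lceil2^{\gamma k}\rceil,\qquad R_k=100\lceil2^{\gamma'k}\rceil,\qquad N_k=R_0+\dots+R_k .
\]
Lemma \ref{L-digit} gives $D_k,Z_k,S_k,A_k$. Translate them so that the balls $D_k$ are disjoint and form a locally finite family. Let $\mathbf A$ be the set of configurations whose restriction to each $D_k$ lies in $A_k$. Let $Q$ be the law on $\mathbf A$ under which these restrictions are independent with laws $\m_{D_k}(\cdot\mid A_k)$, and the rest is an independent unit Poisson process. For a sequence $\mathbf n$ of integers with $0\le n_k\le R_k$, let $S^{\mathbf n}x$ be obtained by applying $S_k^{n_k}$ in each $D_k$.

Call $Z_k$ modulo $2R_k$ the \emph{$k$-th phase}. On this circle consider the arcs
\begin{align*}
I_k^0&=[\ell_k-1,R_k-\ell_k+1],& I_k^1&=R_k+I_k^0,\\
J_k^0&=[\ell_k-1,R_k+2],& J_k^1&=[R_k-2,2R_k-\ell_k+1].
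\end{align*}
We call $I_k^0$ and $I_k^1$ the \emph{plateaus}. For $\iota\in\{0,1\}$ we have $I_k^\iota\subset J_k^\iota$ and
\begin{equation}\label{eq-arcs}
\operatorname{dist}(J_k^\iota,I_k^{1-\iota})>\ell_k/2 .
\end{equation}
For $x\in\mathbf A$, let $t_k(x)$ be the integer part of $R_k-z$, where $z\in[\ell_k,R_k-\ell_k]$ is the $k$-th phase of $x$. By Lemma \ref{L-digit}-b, the $k$-th phase of $S^{\mathbf n}x$ lies in $I_k^\iota$ if $n_k=\iota R_k$, in $J_k^0$ if $n_k\le t_k(x)$, and in $J_k^1$ if $n_k\ge t_k(x)$.

\emph{Step 1: the counter.} Let $b=\sum_jb_j2^j$ be a $2$-adic integer which is not an ordinary integer, and let $k=k(b)$ be the index of its first zero digit. Given $x\in\mathbf A$, we go from $\mathbf n=(b_jR_j)_j$ to $\mathbf n=((b+1)_jR_j)_j$ in $N_k$ unit steps, in three stages:
\begin{enumerate}
\item raise $n_k$ from $0$ to $t_k(x)$;
\item lower $n_0,\dots,n_{k-1}$ to $0$, one after the other;
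\item raise $n_k$ from $t_k(x)$ to $R_k$.
\end{enumerate}
A position shared by two stages is assigned to the earlier one. Let
\[
\Omega=\{(x,b,i);\ x\in\mathbf A,\ 0\le i<N_{k(b)}\},
\]
and let $\Theta(x,b,i)=S^{\mathbf n}x$, where $\mathbf n$ is the position after $i$ steps. The product of $Q$, Haar measure and counting measure is finite on $\Omega$, because $\sum2^{-k}N_k<\infty$. Let $M$ be its normalization. It is invariant under the map $\sigma$ which raises $i$ by one and sends $(x,b,N_{k(b)}-1)$ to $(x,b+1,0)$.

For $w=(x,b,i)$ and $w'=(x',b',i')$, put
\[
\bar\rho(w,w')=\rho(\Theta w,\Theta w'),\qquad\omega(w,w')=b'-b .
\]
By Lemma \ref{L-digit}-a,
\begin{equation}\label{eq-drift}
\bar\rho(w,\sigma w)\le C_0,\qquad\omega(w,\sigma w)\in\{0,1\},\qquad\int\omega(w,\sigma w)\,M(dw)>0 .
\end{equation}

\emph{Step 2: the law $\mu$ of $\Theta$ under $M$.} The sets $A_j$ and $S_j^{R_j}A_j$ are disjoint. By Lemma \ref{L-digit}-c, a fair digit $b_j$ with $n_j=b_jR_j$ therefore gives in $D_j$ a law which is at most $(1+9\ell_j/R_j)\m_{D_j}$. The product of these factors converges. So, for fixed $(n_0,\dots,n_k)$ and independent fair digits above $k$, the law of $S^{\mathbf n}x$ under $Q$ is at most $C2^k\m$.

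The event $k(b)=k$ has Haar measure $2^{-k-1}$. On it, $(n_0,\dots,n_k)$ is determined by $t_k(x)$ and $i$, which take at most $N_k^2$ values together. The corresponding part of $\mu$ thus has a density $\varphi_k\le CN_k^2$, with $\int\varphi_k\,d\m\le C2^{-k}N_k$. It follows that
\[
\int\varphi_k^{1+\epsilon}\,d\m\le C2^{-k}N_k^{1+2\epsilon}.
\]
If $\gamma'(1+2\epsilon)<1$, this decays geometrically, and $d\mu/d\m=\sum_k\varphi_k\in L^{1+\epsilon}(\m)$.

\emph{Step 3: the distance controls the counter.} We claim that, for every integer $j_0\ge0$,
\begin{equation}\label{eq-claim}
2C_0\,\bar\rho(w,w')\le\ell_{j_0}\quad\Longrightarrow\quad\omega(w,w')\in\mathbb Z\ \text{ and }\ |\omega(w,w')|\le2^{j_0}.
\end{equation}
By Lemma \ref{L-digit}-a, the $j$-th phases of $\Theta w$ and $\Theta w'$ differ by at most $\ell_j/2$ for all $j\ge j_0$. Let $k=k(b)$ and $k'=k(b')$, and assume without loss of generality that $k\ge k'$.

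Suppose first that $k=k'\ge j_0$. The digits of $b$ and $b'$ agree up to index $k$. Above $k$, all phases lie in plateaus, so the digits agree by \eqref{eq-arcs}. Thus $b=b'$.

In the remaining cases, $k<j_0$ or $k'<k$. Put $\tilde b=b$ if $w$ is in stage 1 or 2, and $\tilde b=b+1$ if $w$ is in stage 3. Define $\tilde b'$ in the same way. If $k\ge j_0$, the $k$-th phase of $\Theta w'$ lies in a plateau. In stage 2, the $k$-th phase of $\Theta w$ would lie in $J_k^0\cap J_k^1$, so \eqref{eq-arcs} shows that $w$ is not in stage 2. Whether or not $k\ge j_0$, we conclude that for each $j\ge j_0$ the $j$-th phase of $\Theta w$ lies in $J_j^{\tilde b_j}$, and in $I_j^{\tilde b_j}$ if $j\ne k$.

If $k'\ge j_0$, then $k'\ne k$, so the $k'$-th phase of $\Theta w$ lies in a plateau and $w'$ is not in stage 2 either. Thus the same conclusion holds for $w'$, with $\tilde b'$ and $k'$. For each $j\ge j_0$, at least one of the two $j$-th phases lies in a plateau, so $\tilde b_j=\tilde b_j'$ by \eqref{eq-arcs}. Hence $\tilde b'-\tilde b$ is an integer of modulus less than $2^{j_0}$. This proves \eqref{eq-claim}.

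Taking the least admissible $j_0$, we obtain on $\{\bar\rho<\infty\}$
\begin{equation}\label{eq-sub}
|\omega|\le C(1+\bar\rho)^{1/\gamma},\qquad\text{where }1/\gamma<p .
\end{equation}

\emph{Step 4: the plan.} Give $\Omega$ a Polish topology, with the same Borel sets, for which $\Theta$ and $b$ are continuous \cite[Section 13]{Kec95}. For $\lambda>0$ put
\[
\tilde c=\bar\rho^{\,p}-\lambda\omega\quad\text{on }\{\bar\rho<\infty\},\qquad\tilde c=+\infty\quad\text{elsewhere}.
\]
By \eqref{eq-sub}, $\tilde c\ge\bar\rho^{\,p}/2-C_\lambda$. Along a convergent sequence on which $\tilde c$ is bounded above, the integers $\omega$ are therefore bounded. They converge $2$-adically, so they are eventually constant. Hence $\tilde c$ is lower semicontinuous.

By \eqref{eq-drift}, for large $\lambda$ the law of $(w,\sigma w)$ under $M$ has negative $\tilde c$-cost. Fix such a $\lambda$. Theorem \ref{T-AP} gives a plan $\tilde\pi\in P(M,M)$ of negative $\tilde c$-cost which is concentrated on a $\tilde c$-cyclically monotone set $\tilde\Gamma$. We may take $\tilde\Gamma$ to be $\sigma$-compact and contained in $\{\bar\rho<\infty\}$. Note that $\int\bar\rho^{\,p}\,d\tilde\pi<\infty$ and $\int\omega\,d\tilde\pi>0$.

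Since $\omega(w,w')=b'-b$, the terms in $\omega$ cancel from every cycle inequality whose two sides are finite. The image of $\tilde\Gamma$ by $\Theta\times\Theta$ is therefore a $\sigma$-compact $c$-cyclically monotone set. It carries the image $\pi\in P(\mu,\mu)$ of $\tilde\pi$, which is a finite plan.

Suppose that $\pi$ has cost zero. Let $(w_n)$ be a stationary Markov chain in which $(w_n,w_{n+1})$ has law $\tilde\pi$. Then $\Theta w_n=\Theta w_0$ almost surely, so $|\omega(w_0,w_n)|\le1$ by \eqref{eq-claim}. On the other hand, $\E\,\omega(w_0,w_n)=n\int\omega\,d\tilde\pi\to\infty$. This contradiction shows that $\pi$ has positive cost, whereas the diagonal plan in $P(\mu,\mu)$ has cost zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP03} L.~Ambrosio and A.~Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Math. 1813, 123--160. Springer, 2003.

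\bibitem{BGMS09} M.~Beiglb\"ock, M.~Goldstern, G.~Maresch and W.~Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.} 256 (2009), 1907--1927.

\bibitem{BLS12} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. On the duality theory for the Monge-Kantorovich transport problem. arXiv:1010.5403.

\bibitem{BS11} M.~Beiglb\"ock and W.~Schachermayer. Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} 363 (2011), 4203--4224. arXiv:0807.1468.

\bibitem{BeSh78} D.~Bertsekas and S.~Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BC09} S.~Bianchini and L.~Caravenna. On the extremality, uniqueness and optimality of transference plans. \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 4 (2009), 353--454.

\bibitem{BG70} D.~Burkholder and R.~Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. \emph{Acta Math.} 124 (1970), 249--304.

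\bibitem{Dec08} L.~Decreusefond. Wasserstein distance on configuration space. \emph{Potential Anal.} 28 (2008), 283--300.

\bibitem{DS22} L.~Dello Schiavo and K.~Suzuki. Configuration spaces over singular spaces II. Curvature. arXiv:2205.01379.

\bibitem{FU04} D.~Feyel and A.~S.~\"Ust\"unel. Monge-Kantorovitch measure transportation and Monge-Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields} 128 (2004), 347--385.

\bibitem{Kec95} A.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Leo11} C.~L\'eonard. A saddle-point approach to the Monge-Kantorovich optimal transport problem. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 682--704. arXiv:1308.0214.

\bibitem{RS99} M.~R\"ockner and A.~Schied. Rademacher's theorem on configuration spaces and applications. \emph{J. Funct. Anal.} 164 (1999), 325--356.

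\bibitem{Rus96} L.~R\"uschendorf. On $c$-optimal random variables. \emph{Statist. Probab. Lett.} 27 (1996), 267--270.

\bibitem{ST09} W.~Schachermayer and J.~Teichmann. Characterization of optimal transport plans for the Monge-Kantorovich problem. \emph{Proc. Amer. Math. Soc.} 137 (2009), 519--529.

\end{thebibliography}

\end{document}
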